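# Approximate Modularity without Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chierichetti, Das, Dasgupta, and Kumar proved that every approximately modular function on $n$ elements is within $4.3774\lg n+O(\log\log n)$ of a modular function. Their proof uses random iterated function systems. The other known proofs, which go back to Kalton and Roberts and give a constant bound, use expander graphs.

We first prove the bound $2\lg n+2$ by a short deterministic argument that repeatedly halves a set.

We then give a second short proof, which brings the bound down to $6$ by placing independent random sets on the edges of a tree. The best previous constant was $12.65$. Both proofs are self-contained, and both need approximate modularity only for disjoint sets.

## I. Introduction

A set function $f$ on a ground set of size $n$ is called approximately modular if, for all subsets $X$ and $Y$,

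$$|f(X)+f(Y)-f(X\cup Y)-f(X\cap Y)|\le 1. \tag{1}$$

It is modular if the left side always vanishes. The main theorem of Chierichetti, Das, Dasgupta, and Kumar [2, Theorem 14] states that every approximately modular function is within $\ell_\infty$-distance $\log_{1/r}n+O(\log\log n)$ of a modular one. Here $r=(2+\sqrt2)/4$, so the leading term is about $4.3774\lg n$. Our aim is to prove this theorem with as little machinery as possible.

*Our contributions:* We start by subtracting from $f$ a modular function that makes the gap between its maximum and its minimum as small as possible. After this step, every set has a subset of at most half its size whose value is lower by at most $2$. Halving until the set is empty gives the bound $2\lg n+2$ (Section III). This already proves the theorem of [2], with a better constant and a weaker hypothesis. It uses no probability, no graphs, and no linear programming duality.

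With little more work, we remove the dependence on $n$ (Section IV). The key fact is that a random set containing each element with probability at most $1/4$ has expected value at most $\frac25\max f+O(1)$. To see this, we put independent copies of the set on the edges of the $5$-regular tree. We then divide each copy between the two endpoints of its edge, so that the five pieces at any vertex are disjoint. This leads to the bound $6$. Sections III and IV do not depend on each other.

*Related work:* The proof in [2] uses duality to obtain distributions with equal marginals on the maximizers and on the minimizers of $f$. It feeds them into networks of unions and intersections, which it analyzes through Steinsaltz's convergence theorems for iterated function systems [10]. Our normalization follows [2], and our Lemma 6 is one direction of their Lemma 10, which we reprove.

As Feige, Feldman, and Talgam-Cohen [3] point out, a constant bound of $44.5$ already follows from the work of Kalton and Roberts [7]. It was improved by Bondarenko, Prymak, and Radchenko [1]. Feige et al. simplified the argument and obtained $12.65$, or $23.82$ when (1) is assumed only for disjoint sets. Kalton and Roberts assume (1) for disjoint sets and require both functions to vanish on $\emptyset$. In that formulation, the best constant was known to lie between $3$ [4] and $18.70835$, a recent bound of Ho and Kania [6]. Our proof gives $23/3$ (Corollary 9).

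The closest proofs to ours are those of [3] and [6]. We take from them the idea of shrinking sets of nearly extreme value by intersection, and from [7] the idea of splitting sets and merging the pieces into fewer sets. All of these proofs do the splitting by applying Hall's theorem to a bipartite expander, whose existence requires a separate counting argument in the style of Pippenger [9]. This is the step that we eliminate. An expander can match *every* small set of inputs. When the sets are sampled independently, each element only needs one *random* set of inputs to be matched, and a tree suffices for that.

The remaining ingredients are familiar from other settings. Lemma 3 is a form of Kolmogorov's criterion for best uniform approximation. Assigning the edges of a sparse random graph to distinct endpoints is the idea behind cuckoo hashing [8]. Averaging by symmetry on an infinite regular tree is standard in percolation theory [5].

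## II. Preliminaries

Let $[n]=\{1,\dots,n\}$, with $n\ge1$. For $w\in\mathbb R^n$ and $X\subseteq[n]$, write $w(X)=\sum_{i\in X}w_i$. For any constant $c$, the function $X\mapsto c+w(X)$ is modular.

*Notation:* For $f,g:2^{[n]}\to\mathbb R$, let $|f-g|=\max_X|f(X)-g(X)|$. Let $U(f)$ and $L(f)$ be the maximum and the minimum of $f$, and let $\operatorname{gap}(f)=U(f)-L(f)$. A pair of sets $(A,B)$ is *extremal* if $f(A)=U(f)$ and $f(B)=L(f)$. We write $\lg$ for $\log_2$.

**Definition 1** (Weak approximate modularity). *Let $\mathcal W_n$ be the class of functions $f:2^{[n]}\to\mathbb R$ that satisfy (1) for all disjoint $X$ and $Y$.*

This class contains every approximately modular function. It is closed under negation and under subtracting modular functions. If $f\in\mathcal W_n$ and $f(\emptyset)=0$, then

$$|f(X\cup Y)-f(X)-f(Y)|\le1\qquad\text{whenever } X\cap Y=\emptyset. \tag{2}$$

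**Definition 2** (Reduced functions). *A set function $f$ is* reduced *if $f(\emptyset)=0$ and $\operatorname{gap}(f)\le\operatorname{gap}(f-w)$ for all $w\in\mathbb R^n$.*

For any $f$, the quantity $\operatorname{gap}(f-w)$ is continuous in $w$, and it is at least $|f(\{i\})-f(\emptyset)-w_i|$ for each $i$. It therefore attains its minimum at some $w$, and then $f-f(\emptyset)-w$ is reduced. Subtracting a modular function does not change the distance to the modular functions, so it is enough to bound this distance for reduced functions. Note that if $f$ is reduced, then so is $-f$.

**Lemma 3.** *If $f$ is reduced, then for every $u\in\mathbb R^n$ there is an extremal pair $(A,B)$ with $u(A)\le u(B)$.*

*Proof:* Suppose not, and consider

$$\operatorname{gap}(f-tu)=\max_{X,Y}\big(f(X)-f(Y)-t\,(u(X)-u(Y))\big).$$

The term of an extremal pair is below $\operatorname{gap}(f)$ for every $t>0$. The finitely many other terms are below $\operatorname{gap}(f)$ at $t=0$, and remain so for small $t$. Thus $\operatorname{gap}(f-tu)<\operatorname{gap}(f)$ for small $t>0$, a contradiction. ∎

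**Observation 4.** *If $f$ satisfies (2), then for all $X,Y\subseteq[n]$,*

$$f(X)-f(Y)\le f(X\setminus Y)-f(Y\setminus X)+2. \tag{3}$$

*In particular, if $f(B)=L(f)$, then*

$$f(X)\le f(X\setminus B)+2. \tag{4}$$

*Proof:* By (2), we have $f(X)\le f(X\setminus Y)+f(X\cap Y)+1$ and $f(Y)\ge f(Y\setminus X)+f(X\cap Y)-1$. Subtracting gives (3). For (4), take $Y=B$ and use $f(B)\le f(B\setminus X)$. ∎

## III. An $O(\log n)$ upper bound by halving

In this section we prove the main theorem of [2], in the following stronger form.

**Theorem 5.** *For every $f\in\mathcal W_n$ there is a modular $g$ with $|f-g|\le2\lg n+2$.*

*Proof:* We may assume that $f$ is reduced, and we show that $g=0$ works. Let $X\subseteq[n]$. Lemma 3, applied to the indicator vector of $X$, gives an extremal pair $(A,B)$ with $|X\cap A|\le|X\cap B|$. Hence

$$|X\cap A|+|X\setminus B|\le|X|,$$

so one of $X\cap A$ and $X\setminus B$ has at most $|X|/2$ elements.

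Passing from $X$ to either of these sets lowers $f$ by at most $2$. For $X\setminus B$, this is (4). For $X\cap A$, two applications of (2) and the inequality $f(X\cup A)\le f(A)$ give

$$f(X)-f(X\cap A)\le f(X\setminus A)+1\le f(X\cup A)-f(A)+2\le2.$$

Starting from any $X$, at most $\lfloor\lg n\rfloor+1$ such halvings lead to the empty set, where $f$ vanishes. Thus $f(X)\le2\lg n+2$. The same argument applies to $-f$. ∎

## IV. A constant upper bound

In this section we show that the distance is at most $6$ for every $n$. The plan is to find two random sets with marginals at most $1/4$ whose values differ by at least $\operatorname{gap}(f)-2$. We then show that the expected values of any two such sets differ by at most $\frac25\operatorname{gap}(f)+O(1)$.

### A. Extremal sets with equal marginals

**Lemma 6.** *If $f$ is reduced, then there are independent random sets $A$ and $B$ such that $(A,B)$ is always extremal and $\Pr[i\in A]=\Pr[i\in B]$ for each $i\in[n]$.*

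*Proof:* Consider the differences $\mathbf 1_A-\mathbf 1_B$ of indicator vectors, over all extremal pairs. By Lemma 3, no linear functional is positive on all of them. By the separating hyperplane theorem, their convex hull contains $0$. This gives a random extremal pair $(A,B)$ with $E[\mathbf 1_A]=E[\mathbf 1_B]$. Now sample $A$ and $B$ independently, each from its own distribution. ∎

### B. Splitting random sets along a tree

**Lemma 7.** *Let $f$ satisfy (2), and let $S$ be a random subset of $[n]$ with $\Pr[i\in S]\le1/4$ for each $i$. Then*

$$E[f(S)]\le\frac{2U(f)+13}{5}.$$

*Proof:* Let $T$ be the infinite tree in which every vertex has degree $5$. Label its edges $e$ with independent copies $S_e$ of $S$. Call $e$ an *$i$-edge* if $i\in S_e$, and call the connected components formed by the $i$-edges the *$i$-clusters*.

We first check, by the usual branching process calculation, that all clusters are finite with probability $1$. Fix $i$ and let $p=\Pr[i\in S]$. Given a vertex $v$ and an edge $e$ at $v$, let $q$ be the probability that some infinite simple path of $i$-edges starts at $v$ and avoids $e$. This number does not depend on $v$ or $e$. Each of the four other edges at $v$ begins such a path with probability $pq$, independently. Hence

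$$1-q=(1-pq)^4\ge(1-q/4)^4.$$

The right side exceeds $1-q$ for $0<q\le1$, so $q=0$. An infinite cluster would contain such a path, and there are only countably many choices of $i$, $v$, and $e$. So all clusters are finite with probability $1$.

Given the labels, choose a uniformly random vertex of each $i$-cluster as its root, independently for all $i$ and all clusters. For each edge $e$ and each $i\in S_e$, let $e$ hand $i$ to the endpoint that is farther from the root of the $i$-cluster containing $e$. Let $S_{e,v}$ be the set of elements that $e$ hands to $v$. These sets have three properties.

(i) For an edge $e=\{v,v'\}$, the sets $S_{e,v}$ and $S_{e,v'}$ partition $S_e$.

(ii) For a vertex $v$, the five sets $S_{e,v}$ with $e\ni v$ are pairwise disjoint. Indeed, $v$ can receive $i$ only from the edge that joins $v$ to its parent in its $i$-cluster.

(iii) All the sets $S_{e,v}$ have the same distribution. Indeed, the joint distribution of the labels and the roots is invariant under the automorphisms of $T$, and any incident pair $(e,v)$ is mapped to any other by some automorphism.

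Let $a$ be the common value of $E[f(S_{e,v})]$. By (i) and (2),

$$E[f(S)]\le2a+1.$$

By (ii) and four applications of (2),

$$5a\le E\Big[f\Big(\bigcup_{e\ni v}S_{e,v}\Big)\Big]+4\le U(f)+4.$$

Eliminating $a$ proves the lemma. ∎

### C. Bounding the distance to modularity

**Theorem 8.** *For every $f\in\mathcal W_n$ there is a modular $g$ with $|f-g|\le6$.*

*Proof:* We may assume that $f$ is reduced. Write $U=U(f)$ and $L=L(f)$. Take $A$ and $B$ from Lemma 6, and let $p_i$ be their common probability of containing $i$. By independence, each of $A\setminus B$ and $B\setminus A$ contains $i$ with probability $p_i(1-p_i)\le1/4$.

We apply (3) to $(A,B)$, and then Lemma 7 to $f$ and to $-f$:

$$U-L\;\le\;E[f(A\setminus B)]+E[-f(B\setminus A)]+2\;\le\;\frac{2U+13}{5}+\frac{-2L+13}{5}+2.$$

This rearranges to $U-L\le12$. Hence $f$ is within $6$ of the constant function $(U+L)/2$, which is modular. ∎

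A one-sided version of this calculation covers the formulation of Kalton and Roberts, in which no constant term is allowed.

**Corollary 9.** *If $f\in\mathcal W_n$ and $f(\emptyset)=0$, then there is a $w\in\mathbb R^n$ with $|f-w|\le23/3$.*

*Proof:* After subtracting a suitable $w$, we may assume that $f$ is reduced. With $A$ and $B$ as above, (4) and Lemma 7 give

$$U(f)\le E[f(A\setminus B)]+2\le\frac{2U(f)+23}{5}.$$

Thus $U(f)\le23/3$. The same holds for $-f$. ∎
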